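\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\J}{\mathcal{J}}
\newtheorem{proposition}{Proposition}

\title{Monotonic Improvement in Maximum a Posteriori Policy Optimisation:\\
A Counterexample and a Short Proof of a Corrected Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the monotonic improvement guarantee for Maximum a Posteriori Policy
Optimisation (MPO). Two of its three claims follow quickly from one identity.
The third, that small steps increase the regularised objective, is false: in a
problem with two decision states the objective falls at every iteration, for
every step size. We restore monotonicity by two changes to the iteration,
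neither of which suffices alone, and the proof then takes a few lines. For the
unchanged iteration we prove improvement when actions do not affect
transitions, and at high temperature away from stationary points of the return.
\end{abstract}

\section{Introduction}

Many reinforcement learning algorithms alternate between reweighting the
actions of the current policy by their values and fitting a parametric policy
to the result. The scheme resembles Expectation Maximisation (EM), and one would
like it to inherit the basic property of EM, an objective that never decreases.

The obstacle is that the values are recomputed from a policy which has absorbed
only part of the previous reweighting. For an idealised form of MPO,
\citet[Appendix A, Proposition 3]{mpo} state that monotonicity holds
nevertheless. This is the main theoretical result of their paper. The argument
uses an auxiliary functional of four variables, perturbation estimates in the
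step size and a second-order resolvent expansion.

We do not prove that proposition as stated, because it is false. We prove its
first two claims, refute the third, and give a short proof of a corrected
version. In the corrected iteration the E-step remembers the previous
variational policy, and the M-step weights states by the current one. The
guarantee then holds for every discount factor and temperature and for arbitrary
smooth policy classes. Its proof consists of one policy improvement argument and
one gradient step. We also give conditions under which the published iteration
improves, and show that measuring its progress by another objective cannot
rescue it in general.

\section{Background and Notation}

\subsection{Related Work}

Our proof follows the view of EM \citep{dempster} as coordinate ascent with
partial steps, due to \citet{neal}. EM was applied to reinforcement learning by
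\citet{dayan}, and \citet{rawlik} analyse iterated KL-regularised updates.
Alternating maximisation of the objective used here appears in the main text of
\citet{mpo} and in \citet{springenberg}, who also fit the policy on the states
visited by the variational policy. Our E-step argument is soft policy
improvement \citep{haarnoja}, applied to a pointwise maximum of value functions
as in \citet{barreto}. These tools are standard. What we add is their
combination into a corrected guarantee, and the examples showing that a
correction is needed.

The closest discussion is in the survey of \citet{nenu}. They observe that the
EM inequality does not carry over between iterations when the values are
re-estimated. They prove monotonicity for a fixed signal (Theorem D.2) and
otherwise bound the change in return up to error terms (Proposition D.18).
\citet{kim} adapt the MPO argument to a conditional improvement result for flow
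policies, which we do not examine.

Among negative results, \citet{chan} show that reducing the forward KL to a
Boltzmann policy can lower the value. \citet{nota} show that a common policy
gradient update need not be a gradient and can reach the worst policy. Our
examples are in the same spirit. We know of no earlier counterexample to the MPO
proposition itself.

\subsection{Markov Decision Processes}

We work with finite state and action sets, rewards $r(x,a)$, transitions
$P(x'|x,a)$, a discount $\gamma\in[0,1)$, an initial state $x_0$ and a
temperature $\alpha>0$. The policy $\pi_\theta(a|x)$ is positive and twice
continuously differentiable in $\theta\in\mathbb{R}^n$. We write
$\KL_x(q\|\pi)$ for the divergence between $q(\cdot|x)$ and $\pi(\cdot|x)$, and
$d^q(x)=\sum_{t\ge0}\gamma^t\Pr(x_t=x\mid x_0,q)$ for the discounted occupancy,
whose total mass is $1/(1-\gamma)$.

\paragraph{Value functions:}
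Let $V^{\pi,q}(x)$ be the expectation of
$\sum_{t\ge0}\gamma^t\big(r(x_t,a_t)-\alpha\KL_{x_t}(q\|\pi)\big)$ when $q$ is
followed from $x$. Let $V^q$ be the same without the KL terms, so that
$V^{\pi,\pi}=V^\pi$, and let $V^*=\max_qV^q$. The objective is
\begin{equation}\label{eq:J}
\J(\theta,q)=V^{\pi_\theta,q}(x_0)
=V^q(x_0)-\alpha\sum_x d^q(x)\,\KL_x(q\|\pi_\theta).
\end{equation}

\paragraph{Bellman operators:}
For a function $U$ of the state, put
\[
Q_U(x,a)=r(x,a)+\gamma\sum_{x'}P(x'|x,a)U(x'),\qquad
T^{\pi,q}U(x)=\bE_{a\sim q(\cdot|x)}Q_U(x,a)-\alpha\KL_x(q\|\pi),
\]
and $Q^\pi=Q_{V^\pi}$. The map $T^{\pi,q}$ is affine, and its linear part is
$\gamma$ times a stochastic matrix. It is therefore monotone, and its iterates
converge to its unique fixed point, $V^{\pi,q}$.

\section{Monotonic Improvement}

\subsection{The Published Guarantee}

Write $\pi_i=\pi_{\theta_i}$. We study iterations of the form
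\begin{equation}\label{eq:iter}
q_i=\arg\max_q T^{\pi_i,q}U_i,\qquad
\theta_{i+1}=\theta_i-\beta\nabla f_i(\theta_i),\qquad
f_i(\theta)=\sum_x\mu_i(x)\,\KL_x(q_i\|\pi_\theta),
\end{equation}
and set $\J_i=\J(\theta_i,q_i)$ and $g_i=\|\nabla f_i(\theta_i)\|$. The
\emph{published iteration} takes $U_i=V^{\pi_i}$ and $\mu_i=d^{\pi_i}$. For it,
\citet{mpo} claim that
\begin{enumerate}
\item[(i)] $q_i(a|x)\propto\pi_i(a|x)\exp(Q^{\pi_i}(x,a)/\alpha)$;
\item[(ii)] $V^{\pi_i,q_i}\ge V^{\pi_i}$;
\item[(iii)] $\J_{i+1}\ge\J_i+c\,g_i$ for small enough steps,\footnote{Their
statement calls the small parameter $\eta$. Their proof uses both $\eta$ and
$\beta$ for the step size.} with a constant $c$, so that the values $\J_i$ are
non-decreasing and converge to a local maximum.
\end{enumerate}

Step 3 of their proof evaluates $V^{\pi,q}$ with the transition matrix of $\pi$,
although the definition requires that of $q$. It then puts $V^{\pi_i}$ in place
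of $V^{\pi_i,q_i}$. Neither substitution is justified by a small step size,
since $q_i-\pi_i$ does not shrink with $\beta$. Our \emph{corrected iteration}
makes one change for each. Starting from any $\theta_0$ and any policy $q_{-1}$,
it takes
\begin{equation}\label{eq:fix}
U_i=\max\big(V^{\pi_i},\,V^{\pi_i,q_{i-1}}\big),\qquad \mu_i=d^{q_i},
\end{equation}
with the maximum taken state by state. After an exact fit, $\pi_i=q_{i-1}$, the
two E-steps agree.

\subsection{E-Step}

Given $\pi$ and $U$, let $q_U(a|x)=\pi(a|x)e^{Q_U(x,a)/\alpha}/Z(x)$, where
$Z(x)$ normalises. Substituting $Q_U=\alpha\log(Zq_U/\pi)$ into the Bellman
operator gives the Gibbs identity
\begin{equation}\label{eq:gibbs}
T^{\pi,q}U(x)=\alpha\log Z(x)-\alpha\KL_x(q\|q_U).
\end{equation}
So $q_U$ is the unique maximiser of $T^{\pi,q}U$ at every state. With $U=V^\pi$
this is claim (i).

\begin{proposition}\label{prop:E}
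Let $U=\max_{q\in\mathcal C}V^{\pi,q}$ for a finite non-empty set $\mathcal C$
of policies. Then $U\le T^{\pi,q_U}U\le V^{\pi,q_U}$.
\end{proposition}

\begin{proof}
For $q\in\mathcal C$, monotonicity and \eqref{eq:gibbs} give
$V^{\pi,q}=T^{\pi,q}V^{\pi,q}\le T^{\pi,q}U\le T^{\pi,q_U}U$. Hence
$U\le T^{\pi,q_U}U$, and the iterates $(T^{\pi,q_U})^kU$ increase to their limit
$V^{\pi,q_U}$.
\end{proof}

With $\mathcal C=\{\pi\}$ this is claim (ii). The argument applies equally to
continuous spaces, with integrals for sums, provided the rewards and the KL
terms of the policies in $\mathcal C$ are bounded.

\subsection{M-Step}

When $\mu_i=d^{q_i}$, Equation \eqref{eq:J} reads
$\J(\theta,q_i)=V^{q_i}(x_0)-\alpha f_i(\theta)$. Any decrease in the fitting
loss is then a gain in the objective, and Proposition \ref{prop:E} shows that
the next E-step keeps it.

\begin{proposition}\label{prop:main}
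The corrected iteration satisfies the following.
\begin{enumerate}
\item[(a)] $q_i\propto\pi_i\exp(Q_{U_i}/\alpha)$ and
$V^{\pi_i,q_i}\ge V^{\pi_i}$.
\item[(b)] If the step size $\beta$ used at iteration $i$ is small enough, then
\begin{equation}\label{eq:gain}
\J_{i+1}\ge\J_i+\tfrac12\alpha\beta g_i^2 .
\end{equation}
If $\|\nabla^2_\theta\log\pi_\theta(a|x)\|\le L$ for all $\theta,x,a$, then
every $0<\beta\le(1-\gamma)/L$ is small enough, for all $i$.
\item[(c)] For a constant step size in that range, $\J_i$ converges and
$\sum_ig_i^2\le2\big(V^*(x_0)-V^{\pi_0}(x_0)\big)/(\alpha\beta)$. At every limit
point $(\bar\theta,\bar q)$ of $(\theta_i,q_i)$ we have
$\nabla_\theta\J(\bar\theta,\bar q)=0$, and $\bar q$ maximises
$\J(\bar\theta,\cdot)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: improvement.}
By \eqref{eq:gibbs}, $q_i=q_{U_i}$. Proposition \ref{prop:E} with
$\mathcal C=\{\pi_i,q_{i-1}\}$ gives $V^{\pi_i,q_i}\ge U_i$, and so (a). The
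same inequality at iteration $i+1$ gives
\[
\J_{i+1}\ \ge\ U_{i+1}(x_0)\ \ge\ \J(\theta_{i+1},q_i)
\ =\ \J_i+\alpha\big(f_i(\theta_i)-f_i(\theta_{i+1})\big).
\]
By Taylor's theorem the last bracket is at least
$\beta g_i^2(1-\beta\Lambda/2)$, where $\Lambda$ bounds $\|\nabla^2f_i\|$ between
$\theta_i$ and $\theta_{i+1}$. The Hessian is locally bounded, and under the
stated assumption we may take $\Lambda=L/(1-\gamma)$. This proves (b).

\textbf{Step 2: convergence.}
We have $V^{\pi_0}(x_0)\le\J_0\le\J_i\le V^*(x_0)$. So $\J_i$ has a limit
$\J_\infty$, and summing \eqref{eq:gain} bounds $\sum_ig_i^2$. As
$\|\nabla_\theta\J(\theta_i,q_i)\|=\alpha g_i\to0$, the gradient vanishes at
$(\bar\theta,\bar q)$.

Put $\pi=\pi_{\bar\theta}$ and $U=\max(V^\pi,V^{\pi,\bar q})$. By Proposition
\ref{prop:E}, $\delta=T^{\pi,q_U}U-U\ge0$. Along a subsequence converging to
$(\bar\theta,\bar q)$ we have $\theta_{i+1}\to\bar\theta$ and, by continuity,
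$q_{i+1}\to q_U$. Therefore
$\J(\bar\theta,q_U)=\J_\infty=\J(\bar\theta,\bar q)\le U(x_0)$. For any policy
$q$, telescoping $\gamma^tU(x_t)$ along a trajectory, as in \citet{kakade},
gives
\[
\J(\bar\theta,q)-U(x_0)=\sum_xd^q(x)\,(T^{\pi,q}U-U)(x)
\le\sum_xd^q(x)\,\delta(x),
\]
with equality at $q=q_U$. That case forces $U(x_0)=\J_\infty$ and $\delta=0$ on
the support of $d^{q_U}$. Since $q_U$ is positive, this support contains that of
every $d^q$. Hence $\J(\bar\theta,q)\le\J_\infty$ for all $q$.
\end{proof}

Proposition \ref{prop:main} has $g_i^2$ where claim (iii) has $g_i$, and
stationary points where it has local maxima. Appendix \ref{app:more} shows that
the stronger forms fail even in a two-armed bandit.

For the published iteration we can prove the following (Appendix
\ref{app:published}).

\begin{proposition}\label{prop:published}
The published iteration satisfies the following.
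\begin{enumerate}
\item[(a)] If $\gamma=0$, or if $P(\cdot|x,a)$ does not depend on $a$, all
conclusions of Proposition \ref{prop:main} hold.
\item[(b)] For any MDP, policy class and compact $\Theta\subset\mathbb{R}^n$
there is a $C$ such that
\[
\J_{i+1}\ge\J_i+\beta g_i\,(\alpha g_i-C/\alpha)
\]
whenever $\theta_i\in\Theta$, $\alpha\ge1$ and $0<\beta\le1$. If moreover
$\|\nabla_\theta V^{\pi_\theta}(x_0)\|\ge3C/\alpha$ at $\theta_i$, then
\eqref{eq:gain} holds.
\end{enumerate}
\end{proposition}

\section{Counterexamples}

Scaling $r$ and $\alpha$ by a common positive factor scales $\J$ and leaves the
iterates unchanged, so we take $\alpha=1$ in the constructions. Episodes end in
an absorbing state with one action and zero reward. We write
$\sigma(y)=1/(1+e^{-y})$. For the published iteration, $\J_i=\Phi(\theta_i)$ and
$-\nabla f_i(\theta_i)=h(\theta_i)$ are functions of $\theta_i$ alone.

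\subsection{The Objective Can Decrease}

\begin{proposition}\label{prop:counter}
For every $\gamma\in(0,1)$ and $\alpha>0$, claim (iii) fails in each of the
following ways.
\begin{enumerate}
\item[(a)] For some MDP with a one-parameter logistic policy, $\J_{i+1}<\J_i$
for every $\theta_0$, every $\beta>0$ and every $i$, and $\J_i\to\inf\Phi$.
\item[(b)] For some MDP with a tabular softmax policy and some $\theta_0$,
$\J_1<\J_0$ for all small enough $\beta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
At $x_0$ the agent either \emph{stops}, ending the episode with reward $0$, or
\emph{goes} to a state $x'$ with reward $-k$. At $x'$ two actions end the
episode, with rewards $b>0$ and $0$. The policy goes with probability
$p=\sigma(y)$ and picks the reward $b$ with probability $\sigma(z)$. Let $q$ be
the outcome of the published E-step. By \eqref{eq:gibbs},
\[
v(z):=V^\pi(x')=b\,\sigma(z),\qquad
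w(z):=V^{\pi,q}(x')=\log\frac{1+e^{z+b}}{1+e^z}.
\]
The E-step scores going by $u=\gamma v-k$, so $q$ goes with probability
$s=\sigma(y+u)$. In the objective, going is worth $u+\gamma(w-v)$. Applying
\eqref{eq:gibbs} at $x_0$, and differentiating the two KL terms of the fitting
loss, we get
\begin{equation}\label{eq:example}
\Phi=\log(1-p+pe^u)+\gamma s\,(w-v),\qquad h=\big(s-p,\ \gamma p\,w'\big),
\end{equation}
where $w'=\sigma(z+b)-\sigma(z)\in(0,1)$.

\textbf{Part (a).}
Fix $z=0$ and let $\theta=y$. Then $w-v=\log\cosh(b/2)$. Choose $b$ so that
$\gamma(w-v)=1$, and $k$ so that $u=-\log2$. Now $s=p/(2-p)<p$, and
\eqref{eq:example} becomes
\[
\Phi=s-\log(1+s),\qquad \theta_{i+1}=\theta_i-\beta(p_i-s_i)<\theta_i .
\]
The function $\Phi$ is strictly increasing in $s$, and so in $\theta$. Every
step therefore lowers it. Since $p-s$ is continuous and never zero, $\theta_i$
has no finite limit. Thus $\theta_i\to-\infty$ and $\J_i\to0=\inf\Phi$.

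\textbf{Part (b).}
Let $\theta=(y,z)$. (Using one logit per action only doubles the step in $y$ and
$z$.) From \eqref{eq:example},
\[
\nabla\Phi=(s-p,\ \gamma s\,w')+\gamma s(1-s)(w-v)\,(1,\ \gamma v').
\]
Take $\theta_0=(0,-b/2)$, and choose $k$ so that $u=-\log2$ there. Then $p=1/2$,
$s=1/3$ and
\[
\nabla\Phi\cdot h=\frac1{36}+\frac{(\gamma w')^2}{6}
-\frac{\gamma(w-v)}{27}\big(1-3\gamma^2v'w'\big).
\]
At this point $w=b/2$ and $0<v'<v<be^{-b/2}$, so the right side tends to
$-\infty$ as $b\to\infty$. Fix a $b$ for which it is negative. Then
$\Phi(\theta_0+\beta h)<\Phi(\theta_0)$ for all small $\beta>0$.
\end{proof}

In both parts the update moves away from $x'$ because $\pi$ plays badly there,
while the objective rewards visits to $x'$ because $q$ plays well there.

\subsection{The Iteration Can Circle Forever}

In Proposition \ref{prop:counter}(a) the unregularised return does increase, so
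one might hope to keep the iteration and replace $\J$. The next example excludes
this.

\begin{proposition}\label{prop:cycle}
For every $\gamma\in(0,1)$ and $\alpha>0$ there are an MDP and a smooth policy
$\pi_\theta$, periodic in $\theta\in\mathbb{R}$, with $\min_\theta h(\theta)>0$.
Hence $g_i$ is bounded away from zero, and no bounded objective gains $c\,g_i$
or $c\,g_i^2$ at every iteration for a fixed $c>0$. Moreover, for each
continuous function of $(\pi,q)$ there is a $\theta_0$ from which no step size
increases it.
\end{proposition}

\begin{proof}
At $x_0$ two actions with zero reward lead to states $x_+$ and $x_-$, and the
policy takes them with probabilities $(1\pm y)/2$. At $x_\pm$ three actions end
the episode with rewards $(0,\log2,\log4)$, and
\[
\pi(\cdot|x_\pm)=\big(\tfrac13,\tfrac13,\tfrac13\big)\pm z\,(-3,5,-2).
\]
Then $V^\pi(x_\pm)=(1\pm z)\log2$, whereas $Z(x_\pm)=\tfrac73\mp z$. By claim
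(i), the update direction in the coordinates $(y,z)$ is
$\sum_xd^\pi(x)Z(x)^{-1}\sum_ae^{Q^\pi(x,a)}\nabla\pi(a|x)$. With
$t=\tanh(\gamma z\log2)$, its components are
\[
h_y=\frac{t}{1+yt}=\gamma z\log2+O(z^2),\qquad
h_z=\frac\gamma2\Big(\frac{1-y}{7/3+z}-\frac{1+y}{7/3-z}\Big)
=-\tfrac37\gamma y+O(z).
\]
Set $y=\tfrac12\sin\theta$ and $z=\rho\cos\theta$, where $0<\rho<1/15$ keeps
the policy positive. By the chain rule, uniformly in $\theta$,
\[
h(\theta)=\tfrac12h_y\cos\theta-\rho\,h_z\sin\theta
=\frac{\gamma\rho}{2}\Big((\log2)\cos^2\theta+\tfrac37\sin^2\theta\Big)
+O(\rho^2).
\]
For small $\rho$ this has a positive minimum. For the last assertion, note that
the function in question is continuous and periodic in $\theta$, and start at
its maximiser.
\end{proof}

\section{Conclusion}

The published MPO iteration improves on the current policy in each E-step, but
its objective need not increase from one iteration to the next. Once the E-step
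retains the value of the previous variational policy and the M-step uses the
occupancy of the current one, the method is coordinate ascent, and monotonicity
follows from a single chain of inequalities. These results concern exact values
and gradients at a fixed temperature. They do not bear on the empirical
performance of MPO with replay and hard KL constraints.

\appendix

\section{Proof of Improvement for the Published Iteration}
\label{app:published}

\begin{proof}[Proof of Proposition \ref{prop:published}]
\textbf{Part (a).}
Under either assumption $Q_U(x,a)-r(x,a)$ does not depend on $a$, so $q_U$ does
not depend on $U$. All policies also have the same occupancy. The published and
corrected iterations therefore coincide. (This is the fixed-signal situation of
\citealp{nenu}.)

\textbf{Part (b).}
We use the familiar idea that exponential reweighting linearises to the policy
gradient. Put $\epsilon=1/\alpha$ and $q\propto\pi e^{\epsilon Q^\pi}$. Then $q$,
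$d^q$, $V^q$ and $\KL_x(q\|\pi)$ are real-analytic functions of the positive
policy $\pi$ and of $\epsilon\in\mathbb{R}$, with
\[
q-\pi=\epsilon\,\pi\,(Q^\pi-V^\pi)+O(\epsilon^2),\qquad
\KL_x(q\|\pi)=O(\epsilon^2).
\]
So $(q-\pi)/\epsilon$ and $\KL_x(q\|\pi)/\epsilon$ extend analytically to
$\epsilon=0$. With $\pi=\pi_\theta$, define
\begin{align*}
\Phi(\theta,\epsilon)&=V^q(x_0)-\sum_xd^q(x)\frac{\KL_x(q\|\pi)}{\epsilon},\\
H(\theta,\epsilon)&=\sum_{x,a}d^\pi(x)\,\frac{q(a|x)-\pi(a|x)}{\epsilon}\,
\nabla_\theta\log\pi_\theta(a|x).
\end{align*}
Both $\nabla_\theta\Phi$ and $H$ are continuously differentiable, and so
Lipschitz on compact sets. We have $\J_i=\Phi(\theta_i,\epsilon)$. Writing
$H_i=H(\theta_i,\epsilon)$ and using $\sum_a\pi\nabla\log\pi=0$, we also have
$\theta_{i+1}-\theta_i=\beta\epsilon H_i$ and $\|H_i\|=\alpha g_i$.

The policy gradient theorem \citep{sutton} states that
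\[
\nabla_\theta V^{\pi_\theta}(x_0)=\sum_{x,a}d^\pi(x)\,\pi(a|x)
\big(Q^\pi(x,a)-V^\pi(x)\big)\nabla_\theta\log\pi_\theta(a|x).
\]
The left side is $\nabla_\theta\Phi(\theta,0)$ and the right side is
$H(\theta,0)$. Call their common value at $\theta_i$ $G_i$. Since $H$ is bounded
on $\Theta\times[0,1]$ and $\beta\le1$, the step has length $O(\epsilon)$ and
stays in a fixed compact set. The Lipschitz bounds then give a $C$, independent
of $\alpha$, $\beta$ and $\theta_i\in\Theta$, such that
\[
\|H_i-G_i\|+\|\nabla_\theta\Phi(\theta,\epsilon)-G_i\|\le C\epsilon
\]
for all $\theta$ between $\theta_i$ and $\theta_{i+1}$. By the mean value
theorem, for one such $\theta$,
\[
\J_{i+1}-\J_i=\beta\epsilon\,H_i\cdot\nabla_\theta\Phi(\theta,\epsilon)
\ge\beta\epsilon\|H_i\|\big(\|H_i\|-C\epsilon\big)
=\beta g_i(\alpha g_i-C/\alpha).
\]
If $\|G_i\|\ge3C/\alpha$, then $\alpha g_i=\|H_i\|\ge2C/\alpha$, and
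\eqref{eq:gain} follows.
\end{proof}

\section{Additional Examples: Each Change Is Needed}
\label{app:more}

Throughout, $\alpha=1$.

\paragraph{Changing only the M-step:}
In Proposition \ref{prop:counter}(a) the parameter affects only $x_0$, whose
occupancy is $1$ under every policy. The example is therefore unchanged if
$\mu_i=d^{q_i}$.

\paragraph{Changing only the E-step:}
Take the MDP of Proposition \ref{prop:counter}, with $U_i$ as in \eqref{eq:fix}
but $\mu_i=d^{\pi_i}$. Applying \eqref{eq:gibbs} at $x'$ and then at $x_0$ gives
$\Phi^*:=\max_q\J=\log(1-p+pe^{\gamma w-k})$. Start at a point with
$\gamma w\ne k$, and let $q_{-1}$ be the maximiser. Then $q_0=q_{-1}$ goes with
probability $s=\sigma(y+\gamma w-k)\ne p$. The gradient
$\nabla\Phi^*=(s-p,\gamma sw')$ and the update direction $(s-p,\gamma pw')$ are
linearly independent, so some unit vector has inner products of opposite signs
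with them. Restrict the policy class to the line through the starting point in
that direction. For small $\beta$ we get
$\J_1\le\Phi^*(\theta_1)<\Phi^*(\theta_0)=\J_0$.

\paragraph{A gain linear in $g_i$:}
Take $\gamma=0$, so that the two iterations coincide, and two actions with
rewards $1$ and $0$. Let the first have probability $\sigma(\theta)$. Then
$g_i=\sigma(\theta_i+1)-\sigma(\theta_i)>0$ and
$\theta_{i+1}=\theta_i+\beta g_i$. For any constant $\beta>0$ we get
$\theta_i\to\infty$, and so $\sum_ig_i=\infty$. Since $\J_i$ is bounded, no
fixed $c>0$ gives $\J_{i+1}\ge\J_i+c\,g_i$ for all $i$.

\paragraph{Convergence to a local maximum:}
In the same bandit let the first action have probability $\sigma(\theta^2)$.
From $\theta_0=0$ the iteration never moves, although this point is the strict
minimiser of $\max_q\J(\theta,q)=\log\big(1+(e-1)\sigma(\theta^2)\big)$.

\end{document}
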